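\documentclass[10pt,reqno,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mU}{\mathcal U}
\newcommand{\mW}{\mathcal W}
\newcommand{\mY}{\mathcal Y}
\newcommand{\bh}{\mathbf h}
\newcommand{\e}{\varepsilon}
\newcommand{\sid}{\sigma^{\mathrm{id}}}
\newcommand{\sco}{\sigma^{\mathrm{c}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{The critical forecast horizon for the mean-field limit\\ of herding with common noise}
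\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider La Scala's optimal control problem for a herd of $N$ individuals, driven by idiosyncratic and common noise, and a fixed number of controlled herders. Its mean-field limit is stated for adapted controls. We determine how far adaptedness can be relaxed, by letting the herders see the noises a time $\delta_N$ ahead. The coefficients are bounded and Lipschitz, and the costs are bounded and uniformly continuous. Only the time-dependent factor of the control uses the forecast. This factor ranges over countably many paths, so that it can be substituted into It\^o solutions.

We prove that the optimal values converge to the adapted mean-field value for every such model if and only if $\delta_N=o(\log N/N)$. For the lower bound we construct, for every $c>0$, a model on the line with one herder in which the mean-field herd cannot be moved at all. Yet, with probability tending to one, a herder with speed at most $1/N$ and a forecast of length $c\log N/N$ moves about a quarter of the finite herd by a distance at least one.

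\tableofcontents

\section{Introduction}

\emph{Model and motivations.}
La Scala \cite{LS} studies a herd $X_1,\dots,X_N$ and herders $Y_1,\dots,Y_M$ which move in $\R^d$ according to
\begin{align}
dX_i&=\Big\{H_1*\mu_N(X_i)+\frac1M\sum_{m=1}^MK_1(Y_m-X_i)\Big\}dt\notag\\
&\qquad+\sid(t,Y,X_i,\mu_N)\,dW_i+\sco(t,Y,X_i,\mu_N)\,dW,\label{herd}\\
\dot Y_m&=K_2*\mu_N(Y_m)+\frac1M\sum_{j=1}^MH_2(Y_m-Y_j)+h_m(t)\,g_m(Y,\mu_N).\label{herders}
\end{align}
Here $\mu_N=\frac1N\sum_i\delta_{X_i}$, the $W_i$ are the idiosyncratic noises, $W$ is the common noise, and $(h,g)$ is the control. On the time interval $[0,1]$, the herders minimize
\begin{equation}\label{cost}
J_N(h,g):=\E\Big[\int_0^1\big\{\Psi_{\rm run}(h,g(Y,\mu_N))+\Psi_{\rm tr}(t,Y,\mu_N)\big\}\,dt+\Psi_{\rm end}(Y(1),\mu_N(1))\Big].
\end{equation}
The mean-field system has a single individual, and $\mu_N(t)$ is replaced by its conditional law $\mu(t)$ given $W$. We call the corresponding cost $J$.

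Theorem 6.10 of \cite{LS} states that the minima of $J_N$ converge to that of $J$. The noise functions are only required to be Lipschitz, while $h$ is required to be adapted. The common noise represents the environment, however, and an environment can often be forecast for a short time. We ask whether the mean-field model still describes a large herd when the herders have such a forecast.

Let $V_N(\delta)$ and $V(\delta)$ be the values of the two problems when $h(t)$ may depend on the noises up to time $t+\delta$. We work with bounded Lipschitz coefficients, bounded uniformly continuous costs and deterministic $g$ (Assumptions \ref{ass}), and $h$ ranges over countably many paths (Definition \ref{def}). Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{iff}
V_N(\delta_N)\to V(0)\ \text{ for every such model}\qquad\Longleftrightarrow\qquad\delta_N=o\Big(\frac{\log N}{N}\Big).
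\end{equation}
Giving the forecast to the mean-field herders as well does not repair the failure. In our example $V(\delta)=0$ for every $\delta$, whereas $\limsup_NV_N(c\log N/N)\le-1/8$.

\bigskip

\emph{Heuristics: the herd as a memory.}
The following picture is not used in the proofs. Suppose that small displacements of the individuals encode the signs of the next $N$ increments of $W$, taken over steps of length $N^{-2}$. A Lipschitz function of $\mu_N$ can read these signs and multiply each increment by its own sign. The absolute values of the increments add up to order one in time $1/N$. So the common noise acts like a drift whose Lipschitz constant is of order $N$.

A slow herder can write these signs into the herd only at a scale $N^{-C}$. The drift just described magnifies them by a constant factor every $1/N$ units of time, so they reach the interparticle scale after a time of order $\log N/N$. They must therefore be written that far in advance. Once magnified, they supply the drift which magnifies the signs written after them.

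Conversely, two nearby configurations separate by a factor $e^a$ in time $\delta$ with probability at most about $e^{-a^2/(C\delta)}$. At polynomial resolution there are $e^{CN\log N}$ configurations, so $a\lesssim\sqrt{\delta N\log N}$ for all of them. A polynomial magnification thus requires $\delta\gtrsim\log N/N$.

\bigskip

\emph{Structure of the paper and strategy of proof.}
Section 2 contains the assumptions and definitions. In Section 3 we construct the example (Theorem \ref{thm:example}), using a single noise function for all $N$. In Section 4 we show that a control with a shorter forecast can be delayed, and so made adapted, with little effect on the trajectories (Theorem \ref{thm:delay}). In Section 5 we deduce \eqref{iff}.

\bigskip

\emph{Differences with earlier works, and sources of the ideas.}
The herding model with additive noise was studied by Ascione, Castorina and Solombrino \cite{ACS}. For constant noise functions every vanishing forecast is harmless (Remark \ref{rem:additive}). The threshold is therefore caused by the multiplicative noises introduced in \cite{LS}. Our example does not contradict the statement of \cite{LS}, which concerns adapted controls.

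Anticipating controls with multiplicative noise are usually treated through flow transformations or rough paths \cite{BM,DFG}. The closest formulation to ours is that of Bank and Bielert \cite{BB}, who allow a moving forecast window in fixed dimension, with a $C_b^3$ diffusion coefficient. Friz, Hocquet and L\^e \cite{FHL} solve McKean--Vlasov equations for each fixed rough common noise, with a common noise coefficient of regularity greater than two. These theories do not cover Lipschitz noise functions. We know of no earlier bound, in either direction, on the forecast that the mean-field limit tolerates as a function of $N$.

Several ingredients come from elsewhere. Prescribing the symbolic itinerary of an expanding map by tiny perturbations is the idea of Hayes, Grebogi and Ott \cite{HGO}. Our codebook uses random binning in the manner of Gel'fand and Pinsker \cite{GP}. Exceptional initial points which turn a noise into a drift appear in the example of Li and Scheutzow \cite{LiS}. The comparison with a flow in Section 4 is modelled on the proofs of path-by-path uniqueness by Davie \cite{Davie} and Shaposhnikov \cite{Sh}.

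\bigskip

\emph{Open problems.}
Our example is a worst case. Its noise function is time-dependent and merely Lipschitz, and it has no idiosyncratic noise. We do not determine the critical horizon for smoother coefficients, for nondegenerate idiosyncratic noise, or in the absence of common noise.

\bigskip

\emph{Related literature.}
For mean-field control through a few leaders see \cite{FPR,ACS}, and for propagation of chaos see \cite{Sznitman,CD}. Limit theorems and rates for control problems with common noise and adapted controls are proved in \cite{DPT,BT,CDJM,Munoz}. The value of a short forecast in an investment problem is computed in \cite{BDR}. Bray \cite{Bray} found a critical look-ahead of order $\log N/N$ in an overloaded loss network with $N$ servers, where it is the time needed to observe about $\log N$ arrivals. The mechanism here is different.

\section{Preliminaries}

We use Euclidean norms for vectors and Hilbert--Schmidt norms for matrices. The $1$-Wasserstein distance is denoted by $\mW_1$.

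\subsection{Martingales and empirical measures}

Let $\mathsf M$ be a continuous local martingale in a Euclidean space, with $\mathsf M_0=0$, and let $\langle\mathsf M\rangle$ be the trace of its bracket. For $a,v>0$,
\begin{equation}\label{exp}
\P\Big(\sup_{t\le\tau}|\mathsf M_t|>\sqrt{2av},\ \langle\mathsf M\rangle_\tau\le a\Big)\le2e^{-v}.
\end{equation}
This dimension-free inequality is classical, see \cite{Pinelis}. It holds because $\cosh(\theta|\mathsf M|)e^{-\theta^2\langle\mathsf M\rangle/2}$ is a supermartingale, by It\^o's formula.

We also use the following consequence of \cite[Theorem 1]{FG}. There are $C_d,c_d>0$ such that the empirical measure $\nu_N$ of $N$ independent samples from a law $\nu$ on $\R^d$ satisfies
\begin{equation}\label{FG}
\E\,\mW_1(\nu_N,\nu)\le C_dN^{-c_d}\Big(\int|x|^2\,d\nu\Big)^{1/2}.
\end{equation}

\subsection{Assumptions on interactions, noises and costs}

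\begin{ass}\label{ass}
A \emph{model} consists of integers $d,d',M\ge1$, a constant $L$, and the following data, none of which depends on $N$.

$(i)$ The kernels $H_1,H_2,K_1,K_2\colon\R^d\to\R^d$ are $L$-Lipschitz and bounded by $L$.

$(ii)$ The noise functions $\sid(t,y,x,\nu)$ and $\sco(t,y,x,\nu)$ take values in $\R^{d\times d}$. They are continuous, bounded by $L$, and $L$-Lipschitz in $(y,x,\nu)$, with the distance $\mW_1$ for $\nu$.

$(iii)$ Each $h_m$ takes values in a nonempty compact set $\mU\subset\R^{d\times d'}$. Each $g_m$ is a deterministic element of a nonempty set $\mG$ of $\R^{d'}$-valued functions of $(y,\nu)$ which are $L$-Lipschitz and bounded by $L$.

$(iv)$ The cost $\Psi_{\rm run}$ is continuous. The costs $\Psi_{\rm tr}$ and $\Psi_{\rm end}$ are bounded and uniformly continuous.

$(v)$ The point $Y(0)$ is deterministic, and the $X_i(0)$ have a common law $\mu_0$ with finite second moment. The $X_i(0)$ and the Brownian motions $W_i$, $W$ are all independent.
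\end{ass}

The arguments of $\Psi_{\rm run}$ stay in a compact set, where it too is bounded and uniformly continuous. Compared with \cite{LS}, we add the boundedness of the data and we take $g$ deterministic.

\subsection{Strategies with a forecast}

Let $(\mF_t)$ be the augmented filtration generated by the initial positions and the noises of the $N$-individual system, and let $(\mF^{\rm c}_t)$ be that of $W$. Both are constant after time $1$.

For deterministic $h\in L^1([0,1];\mU^M)$ and $g\in\mG^M$, the system \eqref{herd}--\eqref{herders} has a unique strong solution $Z^h=(Y^h,X^h)$. The mean-field system also has one, and its pair $(Y,\mu)$ is a functional of $W$; see \cite[Chapter 2]{CD} and \cite[Section 3]{LS}.

\begin{definition}\label{def}
A \emph{strategy} is a random element $\bh$ of $L^1([0,1];\mU^M)$ with countably many values. It has \emph{lead} $\delta\ge0$ if, for every $t$, its restriction to $[0,t]$ is $\mF_{t+\delta}$-measurable. Its trajectory is
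\[
Z^{\bh}:=\sum_h\mathbf 1_{\{\bh=h\}}Z^h,
\]
and its mean-field trajectory is defined in the same way.

We denote by $V_N(\delta)$ the infimum of $J_N(\bh,g)$ over $g\in\mG^M$ and strategies with lead $\delta$. We denote by $V(\delta)$ the corresponding infimum of $J(\bh,g)$, with $(\mF^{\rm c}_t)$ in place of $(\mF_t)$.
\end{definition}

\begin{remark}
Because there are countably many values, $Z^\bh$ does not depend on the versions of the $Z^h$, and no anticipating integral is needed. If $\bh$ has lead $0$, then $Z^\bh$ is the usual It\^o solution, by the locality of stochastic integrals. Every progressively measurable control is an $L^2$ limit of strategies with lead $0$. Hence $V_N(0)$ and $V(0)$ are the usual adapted values.
\end{remark}

\section{A forecast which destroys the mean-field limit}

In this section $d=d'=M=1$, $\mU=[-1,1]$, $\mG=\{1\}$, $Y(0)=0$, and $\mu_0$ is uniform on $[0,4]$. The kernels and $\sid$ vanish, so the system is
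\begin{equation}\label{simple}
dX_i=\sco(t,Y,X_i,\mu_N)\,dW,\qquad\dot Y=h.
\end{equation}

\begin{theorem}[The example]\label{thm:example}
For every $c\in(0,1]$ there is a function $\sco$, independent of $N$ and satisfying Assumptions \ref{ass} for some $L$, with the following properties.

$(i)$ For every control, the mean-field law satisfies $\mu(t)=\mu_0$ for all $t$.

$(ii)$ For all large $N$ there is a strategy $\bh_N$ with finitely many values, lead $c\log N/N$ and $|\bh_N|\le1/N$, such that
\[
\lim_{N\to\infty}\P\big(X_i(1)\ge X_i(0)+1\ \text{ for all $i$ with }X_i(0)\in[3,4]\big)=1.
\]
\end{theorem}

We fix a power of two $q$ so large that $2^{1203}q^{-0.12}\le1$, and we put
\begin{equation}\label{constants}
\Lambda:=40q,\qquad\lambda:=2\sqrt{\pi/c}\,\log\Lambda.
\end{equation}
In particular $\log\Lambda\ge8$. We shall build one function $\sigma_n$ for each large power of two $n$. A herd of $N$ individuals will use the unique $n$ with $100N\le n<200N$. Throughout the section, $n$ is large in terms of $c$ and $q$.

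\subsection{Cells and codebooks}

The individuals in $S:=[0,1)$ will store the forecast. Those in $P:=[1,2)$ will hold a copy of the part currently in use. For $k\ge0$ let
\[
\ell_k:=\min\{2^kn^{-8},n^{-1}\},\qquad r_k:=\frac{\ell_k}{2q}.
\]
A \emph{$k$-cell} is a dyadic subinterval of $[0,2)$ of length $\ell_k$. A \emph{block} is one of length $1/n$, and the blocks in $S$ are $Q_1^*,\dots,Q_n^*$. The \emph{sites} of a cell are the midpoints of its $q$ equal subintervals. Thus distinct sites of $k$-cells are at least $2r_k$ apart, and each is at least $r_k$ away from the endpoints and the midpoint of its cell.

A \emph{word} is a pair $w=(s,a)\in\{-1,1\}^{2n}\times\{1,\dots,2^n\}$. A \emph{codebook} assigns a site $z_w(Q)$ of $Q$ to each word $w$ and each cell $Q$, of each of the $1+7\log_2n$ lengths.

If $X_i(0)\in[0,2)$, let $Q_k(i)$ be the $k$-cell containing $X_i(0)$. We call $i$ \emph{good} if two conditions hold: no other individual starts in its block, and $\dist(X_i(0),\R\setminus Q)\ge|Q|/q$ both when $Q$ is that block and when $Q=Q_0(i)$.

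\begin{lemma}\label{lem:code}
One can fix a codebook for each $n$ so that, with probability tending to one as $N\to\infty$, the initial positions have the following properties for all $k$.

\emph{(C0)} Each of $S$ and $P$ contains at most $0.26N$ individuals, of which at least $0.24N$ are good.

\emph{(C1)} For each $s$ there is an $a$ such that, for every good $i$ in $S$, the points $z_{(s,a)}(Q_k(i))$ and $X_i(0)$ lie in the same half of $Q_k(i)$.

\emph{(C2)} If $w\ne w'$, each of $S$ and $P$ contains at least $0.12N$ good individuals with $z_w(Q_k(i))\ne z_{w'}(Q_k(i))$.
\end{lemma}

\begin{proof}
A given individual is good and starts in $S$ with probability at least
\[
\tfrac14\big(1-4/q-N/(4n)\big)>0.248.
\]
Changing one initial position changes the number of such individuals by at most two. By the Efron--Stein inequality this number has variance $O(N)$. The same holds for $P$, and the total numbers in $S$ and $P$ are binomial. This gives (C0).

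Fix initial positions satisfying (C0), and choose all the $z_w(Q)$ independently and uniformly. Good individuals have distinct cells. For one cell length, (C1) therefore fails with probability at most
\[
2^{2n}(1-2^{-N})^{2^n}\le2^{2n}\exp(-2^{n-N})\le2^{-N}.
\]
If (C2) fails, two words agree on the cells of at least $0.12N$ good individuals. This has probability at most $2^{6n}2^Nq^{-0.12N}\le2^{-N}$.

The sum of these bounds over all cell lengths and all $N$ with $100N\le n<200N$ tends to zero as $n\to\infty$. By Fubini's theorem, some deterministic codebook does at least as well as the average.
\end{proof}

\subsection{The common noise function}

Starting at time $1/2$, we lay out $k_*:=\lfloor n/(6c)\rfloor$ consecutive \emph{rounds}, numbered from $0$. Each round has three \emph{phases}, called writing, copying and stretching. Each phase has $n$ \emph{slots} of length $\tau:=c/n^2$. A round thus lasts $3c/n$, and the last one ends by time $1$. On a slot $[t_0,t_0+\tau]$ we put $\phi(t):=\sin(\pi(t-t_0)/\tau)$.

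Let $\clip(u;R):=\max\{-R,\min\{u,R\}\}$ and $y_n:=3/(2n)$. We set $\sigma_n=0$ outside the rounds. In the $j$-th writing slot of any round we set
\begin{equation}\label{write}
\sigma_n(t,y,x,\nu):=\phi(t)\clip\big(y-y_n;\dist(x,\R\setminus Q_j^*)\big).
\end{equation}

We now define $\sigma_n$ in the other two phases of round $k$. All sums over $Q$ run over $k$-cells. Let $\theta$ be the continuous function equal to $0$ on $(-\infty,0.15]$, equal to $1$ on $[0.2,\infty)$, and affine in between. For $R\in\{S,P\}$ define
\[
\chi_w^R(\nu):=\theta\Big(\frac1{r_k}\int\sum_{Q\subset R}\big(r_k-|x-z_w(Q)|\big)_+\,\nu(dx)\Big),\qquad
\psi_Q(x):=\min\Big\{1,\frac4{r_k}\dist(x,\R\setminus Q)\Big\}.
\]
For each word $w$ put
\begin{align*}
F_w(x,\nu)&:=-\chi_w^S(\nu)\sum_{Q\subset P}\psi_Q(x)\,(x-z_w(Q))&&\text{when copying},\\
F_w(x,\nu)&:=\chi_w^P(\nu)\Big[\sum_{Q\subset S}\psi_Q(x)\,(x-z_w(Q))+\ell_k\min\{1,2(x-2)_+\}\Big]&&\text{when stretching}.
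\end{align*}
Number the slots of these two phases by $j=1,\dots,2n$. In slot $j$ we set
\begin{equation}\label{read}
\sigma_n(t,y,x,\nu):=\lambda\phi(t)\Big[\max_{w=(s,a)}\big(s_jF_w(x,\nu)\big)_+-\max_{w=(s,a)}\big(-s_jF_w(x,\nu)\big)_+\Big].
\end{equation}

Finally, let $\beta\colon\R\to[0,1]$ be $3$-Lipschitz, supported in $[1,2]$, and equal to $1$ on $[4/3,5/3]$. Summing over all large powers of two, we define
\begin{equation}\label{sigma}
\sco(t,y,x,\nu):=\clip\Big(\sum_n\beta(ny)\,\sigma_n(t,y,x,\nu)\,;\ \lambda\mW_1(\nu,\mu_0)\Big).
\end{equation}

\begin{lemma}\label{lem:sigma}
$(i)$ The function $\sco$ satisfies Assumptions \ref{ass}$(ii)$ for some $L$, and it vanishes when $\nu=\mu_0$.

$(ii)$ No individual crosses the points $0$, $1$, $2$.

$(iii)$ If $|y-y_n|\le1/(6n)$ and $\nu$ is carried by at most $n$ points, then $\sco=\sigma_n$ at $(t,y,x,\nu)$.

$(iv)$ Assume \emph{(C0)} and \emph{(C2)}, and let $R\in\{S,P\}$. Suppose that, at some time in round $k$, every good $i$ in $R$ is within $r_k/10$ of $z_w(Q_k(i))$. Then $\chi_w^R(\mu_N)=1$, and $\chi_{w'}^R(\mu_N)=0$ for all $w'\ne w$.
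\end{lemma}

\begin{proof}
$(i)$ The integrand in $\chi_w^R$ is $1$-Lipschitz, so $\chi^R_w$ is $(20/r_k)$-Lipschitz for $\mW_1$. The factor multiplying it in $F_w$ is bounded by $\ell_k$ and is $(1+8q)$-Lipschitz in $x$. Hence $F_w$ is $40q$-Lipschitz in $(x,\nu)$. Taking maxima preserves this bound. So the $\sigma_n$ have a common Lipschitz constant, and $|\sigma_n|\le\lambda/n$. They are continuous in time because $\phi$ vanishes at the ends of each slot.

The functions $\beta(ny)\sigma_n$ then also have a common Lipschitz constant, and their supports in $y$ have disjoint interiors. Their sum converges uniformly and is bounded, continuous, and Lipschitz in $(y,x,\nu)$. The outer clipping preserves these properties, and it makes $\sco$ vanish at $\mu_0$.

$(ii)$ For $b\in\{0,1,2\}$ we have $\sco=0$ at $x=b$. So $X_i-b$ solves a linear homogeneous equation with a bounded coefficient, and it keeps its sign.

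$(iii)$ Only the $n$-th term of \eqref{sigma} is present, and $\beta(ny)=1$. The $u$-neighbourhood of $n$ points has $\mu_0$-mass at most $nu/2$. Hence
\[
\mW_1(\nu,\mu_0)\ge\int_0^{2/n}(1-nu/2)\,du=1/n,
\]
and the outer clipping is inactive.

$(iv)$ For $w$, the argument of $\theta$ is at least $0.9\cdot0.24>0.2$. For $w'\ne w$, at least $0.12N$ individuals in $R$ contribute nothing, by (C2). By (C0) and $(ii)$, the argument is then at most $0.26-0.12<0.15$.
\end{proof}

\subsection{The strategy}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Since $\sco$ vanishes at $\mu_0$, a motionless individual solves the mean-field equation. Uniqueness gives $(i)$. We prove $(ii)$ in four steps.

\medskip
\emph{Step 1. A typical event for the noise.}
For each slot put $\gamma:=\int\phi\,dW$ and $\gamma':=\int\phi^2dW$, the integrals being taken over that slot. With probability tending to one, the following hold.

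(N1) In every slot, $\tau|\gamma'|/\pi\ge n^{-6}$.

(N2) In every slot, the running integrals of $\phi\,dW$ and $\phi^2dW$ are bounded by $n^{-1/2}$.

(N3) In every phase, $\frac32\log\Lambda\le\lambda\sum|\gamma|\le\frac52\log\Lambda$, where the sum runs over its $n$ slots.

Indeed, there are $O(n^2)$ slots. The Gaussian variable $\tau\gamma'$ has standard deviation of order $n^{-3}$, so (N1) fails in a given slot with probability $O(n^{-3})$. Property (N2) follows from \eqref{exp}. For (N3), the $\gamma$ are independent with variance $\tau/2$, so
\[
\E\,\lambda\sum|\gamma|=\lambda n\sqrt{\tau/\pi}=2\log\Lambda.
\]
By Gaussian concentration, (N3) fails in a given phase with probability exponentially small in $n$.

Let $\Omega_N$ be the event on which (C0)--(C2) and (N1)--(N3) hold. The definitions below make sense everywhere, and the estimates are made on $\Omega_N$.

\medskip
\emph{Step 2. The itinerary.}
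Let $s^k\in\{-1,1\}^{2n}$ list the signs of the $\gamma$ in the copying and stretching slots of round $k$. Let $a^k$ be the least index that (C1) provides for $s^k$, or $1$ if there is none. Put
\[
w_k:=(s^k,a^k),\qquad z_k(i):=z_{w_k}(Q_k(i)),\qquad\Lambda_k:=\exp\Big(\lambda\sum|\gamma|-\frac{\lambda^2n\tau}4\Big),
\]
where the sum runs over the stretching phase of round $k$. By (N3), $\Lambda\le\Lambda_k\le\Lambda^3$. For $k\ge k_*$ we set $z_k(i):=z_{k_*-1}(i)$ and $\Lambda_k:=\Lambda$.

Fix a good $i$ in $S$ and omit it from the notation. By (C1),
\begin{equation}\label{nested}
\dist(z_{k+1},\R\setminus Q_k)\ge r_{k+1}.
\end{equation}
Let $T_k(x):=z_k+(x-z_k)/\Lambda_k$ and $I_k:=[z_k-r_k/20,z_k+r_k/20]$. Since $I_{k+1}\subset Q_k$ and $\ell_k/\Lambda=r_k/20$, we have $T_k(I_{k+1})\subset I_k$. With $p:=\lceil\log n\rceil$, define
\[
\xi_k:=T_k\circ\dots\circ T_{k+p-1}(z_{k+p}).
\]
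Each $T_k$ contracts by a factor at least $\Lambda$, and $T_{k+p}$ fixes $z_{k+p}$. Therefore
\begin{equation}\label{shadow}
\xi_k\in I_k,\qquad T_k^{-1}(\xi_k)\in I_{k+1},\qquad|T_k^{-1}(\xi_k)-\xi_{k+1}|\le\Lambda^{-p}\le n^{-8}=\ell_0.
\end{equation}

\medskip
\emph{Step 3. The control.}
On $[0,1/2]$ we take $h=3/n$, so that $Y(1/2)=y_n$. Consider the $j$-th writing slot $[t_0,t_0+\tau]$ of round $k$, and suppose that a good individual $i$ starts in $Q_j^*$. Choose the least $\alpha\in n^{-9}\Z\cap[-1/n,1/n]$ which minimizes
\[
\big|X_i(t_0)+\alpha\tau\gamma'/\pi-\xi_k(i)\big|,
\]
and use $h(t)=\alpha\cos(\pi(t-t_0)/\tau)$. Then $Y-y_n=\alpha\tau\phi/\pi$ on this slot. At all other times we take $h=0$.

This recursion defines a strategy $\bh_N$ with finitely many values and $|\bh_N|\le3/n\le1/N$. Up to the end of round $k$, it uses only the initial positions and the noise up to the end of round $k+p$. Its lead is therefore at most
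\[
3c(p+1)/n\le c\log N/N.
\]
The herd is at rest on $[0,1/2]$. Afterwards it is driven by $\sigma_n$, by Lemma \ref{lem:sigma}$(iii)$.

\medskip
\emph{Step 4. The evolution of the herd.}
Each formula below is the It\^o solution of a linear equation up to an exit time. It holds for a fixed deterministic control and a fixed word, on an event known at the start of the slot or phase. There are finitely many controls and words. So, almost surely, the formulas hold for all of them at once, and we may evaluate them at $\bh_N$ and $w_k$.

We show by induction that, at the start of round $k$,
\begin{equation}\label{induction}
\begin{aligned}
\dist(X_i,\R\setminus Q_k(i))&\ge r_k/3&&\text{for every good }i,\\
|X_i-\xi_k(i)|&\le2\ell_0&&\text{for every good $i$ in }S.
\end{aligned}
\end{equation}
For $k=0$ this follows from the definition of a good individual and from $\xi_0(i)\in Q_0(i)$. Assume it for some $k<k_*$.

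\smallskip
\emph{Writing.} Every good individual is at distance at least $1/(6q^2n)$ from the complement of its block. If $\ell_k>1/(qn)$, this follows from \eqref{induction}. Otherwise it follows from goodness, because the dyadic interval $Q_k(i)$ then avoids the first and last $q$-th of the block.

A good $i$ in $S$ moves only in the slot of its own block. In that slot $|Y-y_n|\le n^{-2}$, and $dX_i=(\alpha\tau/\pi)\phi^2dW$ as long as the clipping in \eqref{write} is inactive. By (N2) this moves $X_i$ by less than $n^{-2}$, so the clipping stays inactive. The total displacement is $\alpha\tau\gamma'/\pi$.

By (N1) and (N2), the available displacements approximate every point of $[-n^{-7},n^{-7}]$ within $n^{-9}$. Since $2\ell_0\le n^{-7}$, the phase ends with
\begin{equation}\label{written}
|X_i-\xi_k(i)|\le n^{-9}\le\Lambda^{-3}r_0/20\qquad\text{for every good $i$ in }S.
\end{equation}
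In particular $|X_i-z_k(i)|\le r_k/10$.

\smallskip
\emph{Copying.} In each of the two remaining phases, let $\mathsf M_t:=\int s^k_j\phi\,dW$, where the integral runs from the start of the phase and $j$ is the current slot. Each completed slot contributes $|\gamma|$. By (N2),
\begin{equation}\label{monotone}
-n^{-1/2}\le\mathsf M_t\le\mathsf M_{\rm end}+n^{-1/2},\qquad\mathsf M_{\rm end}=\sum|\gamma|,\qquad\langle\mathsf M\rangle_{\rm end}=n\tau/2.
\end{equation}

During copying, all individuals in $S$ are at rest. By Lemma \ref{lem:sigma}$(iv)$, $\chi_w^S(\mu_N)=\mathbf 1_{\{w=w_k\}}$ throughout the phase. For a good $i$ in $P$, as long as $\psi_{Q_k(i)}(X_i)=1$, the difference $X_i-z_k(i)$ is therefore multiplied by
\[
\exp\big(-\lambda\mathsf M_t-\lambda^2\langle\mathsf M\rangle_t/2\big).
\]
This factor lies in $(0,1+o(1)]$ by \eqref{monotone}, and it ends below $1/\Lambda$ by (N3). So $X_i$ stays within $o(\ell_k)$ of the segment joining its starting point to $z_k(i)$. By \eqref{induction}, it never leaves the set $\{\psi_{Q_k(i)}=1\}$. It ends within $\ell_k/\Lambda=r_k/20$ of $z_k(i)$.

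\smallskip
\emph{Stretching.} Now all individuals in $P$ are at rest, and $\chi_w^P(\mu_N)=\mathbf 1_{\{w=w_k\}}$. For a good $i$ in $S$, as long as $\psi_{Q_k(i)}(X_i)=1$, the difference $X_i-z_k(i)$ is multiplied by
\[
\exp\big(\lambda\mathsf M_t-\lambda^2\langle\mathsf M\rangle_t/2\big).
\]
This factor lies in $(0,(1+o(1))\Lambda_k]$ and ends at $\Lambda_k$.

By \eqref{written}, the endpoint given by this formula is within $r_0/20$ of $T_k^{-1}(\xi_k(i))$. By \eqref{shadow}, it is then within $r_{k+1}/10$ of $z_{k+1}(i)$ and within $2\ell_0$ of $\xi_{k+1}(i)$. The path stays within $o(\ell_k)$ of the segment joining $z_k(i)$ to this endpoint. By \eqref{nested}, it never leaves $\{\psi_{Q_k(i)}=1\}$, so the formula holds for the whole phase.

This proves \eqref{induction} for $k+1$ in $S$. In $P$ it follows from $Q_k(i)\subset Q_{k+1}(i)$ and $19r_k/20\ge r_{k+1}/3$. The induction is complete.

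\smallskip
An individual starting in $[3,4]$ moves only during the stretching phases. As long as it stays above $5/2$, its displacement in round $k$ is $\lambda\ell_k\mathsf M_t$. By \eqref{monotone} it does stay above $5/2$, and by (N3) it gains at least $8\ell_k$ in that round. Its total gain is at least
\[
\frac8n\,(k_*-7\log_2n)=\frac{4}{3c}-o(1)>1.\qedhere
\]
\end{proof}

\section{Shorter forecasts can be delayed}

We return to an arbitrary model. Constants $C$ may now depend on the model, but not on $N$, $\delta$ or the control. We equip $(\R^d)^N$ with the norm $\|x\|^2:=\frac1N\sum_i|x_i|^2$, which dominates the $\mW_1$ distance between empirical measures. For $z=(y,x)$ we put $\|z\|:=|y|+\|x\|$.

With $\mathbf W=(W,W_1,\dots,W_N)$, the system reads
\begin{equation}\label{abstract}
dX=B(Y,X)\,dt+\Sigma(t,Y,X)\,d\mathbf W,\qquad\dot Y=b(Y,X)+h(t)g(Y,X).
\end{equation}
The functions $B,\Sigma,b,g$ are bounded by $C$ and $C$-Lipschitz in $(y,x)$. In particular the speed of $Y$ is bounded by a constant $C_0$.

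Given a strategy $\bh$ with lead $\delta$, let $\tilde\bh(t):=\bh(t-\delta)$ for $t\ge\delta$, and let $\tilde\bh$ be a fixed element of $\mU^M$ before time $\delta$. The strategy $\tilde\bh$ has lead $0$.

\begin{theorem}[Delay estimate]\label{thm:delay}
Under Assumptions \ref{ass}, let $N\ge2$, $0\le\delta\le\log N/N$ and $g\in\mG^M$. Every strategy $\bh$ with lead $\delta$ satisfies
\begin{equation}\label{delay}
\E\Big[1\wedge\sup_{t\le1}\|Z^{\bh}_t-Z^{\tilde\bh}_t\|\Big]\le C\,\frac{\log N}{\sqrt N}\,\exp\big(C\sqrt{\delta N\log N}\big).
\end{equation}
\end{theorem}

By enlarging $C$, it is enough to prove this for large $N$.

Let $y$ be a deterministic step path and let $x$ be $\mF_s$-measurable. We write $\Phi^y_{s,t}(x)$ for the It\^o solution of the herd equation in \eqref{abstract}, with $Y$ replaced by $y$, which starts from $x$ at time $s$. We will use only countably many such solutions at a time.

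\begin{lemma}\label{lem:two}
Let $0\le s<s+\tau\le1$ and $v\ge1$. Given two pairs $(y,x)$ and $(y',x')$ as above, put $\Delta:=\|x-x'\|+\sup_{[s,s+\tau)}|y-y'|$. With probability at least $1-6e^{-v}$, for all $t\in[s,s+\tau]$,
\begin{align}
\|\Phi^y_{s,t}(x)-x\|&\le C\sqrt{\tau v},\label{one}\\
\big\|(\Phi^y_{s,t}(x)-x)-(\Phi^{y'}_{s,t}(x')-x')\big\|&\le C\sqrt{\tau v}\,e^{C\sqrt{\tau v}}\Delta.\label{two}
\end{align}
\end{lemma}

\begin{proof}
Since $\tau\le\sqrt{\tau v}$ and the coefficients are bounded, \eqref{one} follows from \eqref{exp}.

On $\{\Delta=0\}$ the two solutions coincide. On its complement, let $D_t$ be their difference divided by $\Delta$. Then $\|D_s\|\le1$, and the drift and diffusion coefficients of $D$ are bounded by $C(1+\|D\|)$. By It\^o's formula, those of $\log(1+\|D\|^2)$ are bounded by $C$. So \eqref{exp} gives
\[
\sup_{s\le t\le s+\tau}(1+\|D_t\|)\le2e^{C\sqrt{\tau v}}
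\]
outside an event of probability $2e^{-v}$. When this holds, the drift of $D$ contributes at most $C\tau e^{C\sqrt{\tau v}}$, and its martingale part has bracket at most $C\tau e^{2C\sqrt{\tau v}}$. Another application of \eqref{exp} proves \eqref{two}.
\end{proof}

\subsection{Freezing the herders}

We first show that motions of the herders on time scales below $N^{-2}$ are negligible, whatever the herders know. Put
\[
\e_j:=2^{-j},\qquad j_1:=\min\{j:\e_j\le N^{-2}\},\qquad\e:=\e_{j_1},\qquad\kappa:=\sqrt{\log N/N}.
\]
The multiples of $\e$ in $[0,1]$ are called \emph{grid times}.

Let $[y]_j$ be a nearest point to $y$ in $\e_j\Z^{dM}$, and let $\mathcal L_j:=\{[y]_j:|y-Y(0)|\le C_0\}$. For $j\ge j_1$, take a deterministic $\e_j^2$-net of the ball of radius $N^3$ in $(\R^d)^N$, and let $\Gamma_j$ be its translate by $X_0$. We can arrange that
\[
\log\#\Gamma_j\le dN\log(3N^3\e_j^{-2})\le CNj.
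\]
Let $\pi_j$ be a nearest-point map onto $\Gamma_j$, with ties broken in a fixed order, and write $\pi:=\pi_{j_1}$.

\begin{lemma}\label{lem:freeze}
For large $N$ there is an event $G_1$, which does not depend on the control, with $\P(G_1^c)\le N^{-2}$ and the following property. For every strategy, almost surely on $G_1$, we have $\|X_s-\pi X_s\|\le\e^2$ at all grid times, and, for grid times $s<1$,
\begin{equation}\label{freeze}
\big\|X_{s+\e}-\Phi^{[Y_s]_{j_1}}_{s,s+\e}(\pi X_s)\big\|\le C\kappa\e,\qquad\sup_{s\le t\le s+\e}\|X_t-X_s\|\le C\kappa.
\end{equation}
\end{lemma}

\begin{proof}
For an interval $I=[s,t]$ and a constant path $y$, write $\Xi_I(y,x):=\Phi^y_{s,t}(x)-x$. Let $I$ be dyadic of length $\e_j$, where $j\ge j_1$, and let $I_1,I_2$ be its halves. Take
\[
(y,x)\in\mathcal L_j\times\Gamma_j,\qquad(y',x')\in\mathcal L_{j+1}\times\Gamma_{j+1},\qquad x'':=x+\Xi_{I_1}(y,x).
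\]
For each $j$ there are at most $e^{CNj}$ such choices. We apply Lemma \ref{lem:two} with $v$ equal to a large multiple of $Nj$. This gives an event $G_1$, with $\P(G_1^c)\le N^{-2}$, on which all these choices satisfy
\begin{equation}\label{G1}
\begin{aligned}
\|\Xi_I(y,x)\|&\le\kappa_j,\\
\|\Xi_{I_1}(y,x)-\Xi_{I_1}(y',x')\|&\le\kappa_j\big(|y-y'|+\|x-x'\|\big),\\
\|\Xi_{I_2}(y,x'')-\Xi_{I_2}(y',x')\|&\le\kappa_j\big(|y-y'|+\|x''-x'\|\big).
\end{aligned}
\end{equation}
Here $\kappa_j:=C\sqrt{Nj\e_j}$, so that $\sum_{j\ge j_1}\kappa_j\le C\kappa\le1$.

A strategy has countably many values, so it suffices to treat a deterministic control. Let $T_*$ be the first time at which $\|X_t-X_0\|=N^3$, or $1$ if there is none. For $I=[s,t]$ dyadic of length $\e_j$, define
\[
R_I:=X_t-X_s-\Xi_I([Y_s]_j,\pi_jX_s).
\]
Let $a_j$ be the maximum of $\|R_I\|/\e_j$ over such intervals contained in $[0,T_*]$, or $0$ if there are none.

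On the $\mF_s$-measurable event $\{\|X_s-X_0\|\le N^3\}$, the two solutions compared in $R_I$ have starting points and herder paths within $C\e_j$ of each other. The Burkholder--Davis--Gundy and Gr\"onwall inequalities bound their difference by $C\e_j$ in $L^4$, and then bound $R_I$ by $C\e_j^{3/2}$ in $L^4$, on that event. Summing over the $2^j$ intervals gives $\E a_j^4\le C\e_j$. Hence $a_j\to0$ almost surely.

Now work on $G_1$. Let $I=[s,t]\subset[0,T_*]$ have length $\e_j$ and midpoint $r$, and take $y=[Y_s]_j$, $x=\pi_jX_s$. Since $\Xi_I(y,x)=\Xi_{I_1}(y,x)+\Xi_{I_2}(y,x'')$,
\begin{align*}
R_I-R_{I_1}-R_{I_2}&=\big\{\Xi_{I_1}([Y_s]_{j+1},\pi_{j+1}X_s)-\Xi_{I_1}(y,x)\big\}\\
&\quad+\big\{\Xi_{I_2}([Y_r]_{j+1},\pi_{j+1}X_r)-\Xi_{I_2}(y,x'')\big\}.
\end{align*}
By \eqref{G1}, the first brace has norm at most $C\kappa_j\e_j$. It follows that $\|x''-\pi_{j+1}X_r\|\le\|R_{I_1}\|+C\e_j$. So the second brace has norm at most $\kappa_j(\|R_{I_1}\|+C\e_j)$, and
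\[
a_j\le(1+\kappa_j)a_{j+1}+C\kappa_j.
\]
Iterating, and using $a_j\to0$, we get $a_j\le C\kappa$ for all $j\ge j_1$.

The increment of $X$ over a dyadic interval of length $\e_j$ in $[0,T_*]$ is therefore at most $\kappa_j+C\kappa\e_j$. By dyadic expansion and continuity, $\|X_t-X_s\|\le C\kappa$ whenever $s$ is a grid time and $s\le t\le(s+\e)\wedge T_*$. Hence $\|X_t-X_0\|\le C\kappa/\e<N^3$ on $[0,T_*]$. So $T_*=1$, and all the assertions follow.
\end{proof}

\subsection{Proof of the delay estimate}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
Write $Z=(Y,X):=Z^\bh$. Let $\bar\delta=\e_{j_0}$ be the smallest of the $\e_j$ which is at least $\max\{\delta,\e\}$. Then $\bar\delta\le2\delta+N^{-2}$ and $\bar\delta\le2\kappa^2$. Put $t_k:=k\bar\delta$ for $k\ge0$, and $t_{-1}:=0$. For a large constant $C_1$, set
\[
A:=\exp\Big(C_1\sqrt{\bar\delta N\log N}\Big),\qquad\rho:=A^2\,\frac{\log N}{\sqrt N}.
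\]
It suffices to bound the left side of \eqref{delay} by $C\rho$. We divide the proof into three steps.

\medskip
\emph{Step 1. Reduction to finitely many herder paths.}
Fix $0\le k<1/\bar\delta$. For $j_0\le j\le j_1$, let $y^j$ be the step path on $[t_{k-1},t_{k+1})$ which equals $[Y_s]_j$ on each dyadic interval $[s,s+\e_j)$. Let $y^{j_0-1}$ be the constant path $[Y_{t_{k-1}}]_{j_0}$. Then
\begin{equation}\label{close}
\sup|y^j-y^{j-1}|\le C\e_j,\qquad j_0\le j\le j_1.
\end{equation}

Let $\mY_j$ be the deterministic set of all the $y^j$ that arise from $C_0$-Lipschitz paths starting at $Y(0)$. There are at most $N^C$ choices for the first value of $y^j$, and at most $C$ choices for each jump. Thus
\begin{equation}\label{entropy}
\log\#\mY_j\le C(\bar\delta/\e_j+\log N)\le CN\log N.
\end{equation}

Apply Lemma \ref{lem:two} with $\tau\le2\bar\delta$ and $v$ a large multiple of $N\log N$. We obtain an event $G_2$, with $\P(G_2^c)\le N^{-2}$, on which
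\begin{equation}\label{G2}
\|\Phi^y_{s,t}(x)-\Phi^{y'}_{s',t}(x')\|\le A\big(\|\Phi^y_{s,s'}(x)-x'\|+\sup|y-y'|\big).
\end{equation}
This holds for all $k$, all $y,y'\in\bigcup_j\mY_j$, all $x,x'\in\Gamma_{j_1}$, and all grid times $t_{k-1}\le s\le s'\le t\le t_{k+1}$.

Define $U^y_t:=\Phi^y_{t_{k-1},t}(\pi X_{t_{k-1}})$ by substituting the random net point into the finite family of solutions. For a grid time $t\in[t_{k-1},t_{k+1}]$ and $y=y^{j_1}$,
\[
\pi X_t-U^y_t=\sum_s\big\{\Phi^y_{s+\e,t}(\pi X_{s+\e})-\Phi^y_{s,t}(\pi X_s)\big\},
\]
where $s$ runs over the grid times in $[t_{k-1},t)$. On $G_1\cap G_2$, each term has norm at most $CA\kappa\e$, by \eqref{freeze} and \eqref{G2}. Together with \eqref{close}, this gives
\begin{equation}\label{compare}
\|X_t-U_t^{y^{j_1}}\|\le CA\kappa\bar\delta,\qquad\|U_t^{y^j}-U_t^{y^{j-1}}\|\le CA\e_j
\end{equation}
at all these grid times.

\medskip
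\emph{Step 2. An adapted approximation.}
Since $\bh$ has lead at most $\bar\delta$, the state $Z_{t_{k-1}}$ is $\mF_{t_k}$-measurable. So, for each deterministic $y$, the process $U^y$ is an It\^o solution on $[t_k,t_{k+1}]$ with an $\mF_{t_k}$-measurable starting point. On this interval we can apply Lemma \ref{lem:two} with no union bound over $\Gamma_{j_1}$.

Let $v_j$ be a large multiple of $\bar\delta/\e_j+\log N$. If $C_1$ is large, the exponential factor in \eqref{two}, with $\tau=\bar\delta$ and $v=v_j$, is at most $A$. By \eqref{entropy} there is an event $G_3$, with $\P(G_3^c)\le N^{-2}$, on which
\[
\big\|(U^y_t-U^y_{t_k})-(U^{y'}_t-U^{y'}_{t_k})\big\|\le CA\sqrt{\bar\delta v_j}\,\big(\|U^y_{t_k}-U^{y'}_{t_k}\|+\sup|y-y'|\big)
\]
for all $k$, $j_0\le j\le j_1$, $y\in\mY_j$, $y'\in\mY_{j-1}$ and $t\in[t_k,t_{k+1}]$. By \eqref{one}, we may also require on $G_3$ that
\begin{equation}\label{osc}
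\sup_{t_k\le t\le t_{k+1}}\|U^y_t-U^y_{t_k}\|\le C\sqrt{\bar\delta\log N}\le C\rho\qquad\text{for }y\in\mY_{j_0-1}.
\end{equation}

On $[t_k,t_{k+1})$ define $\bar Z_t:=(y^{j_0-1},U_t^{y^{j_0-1}})$. This process is adapted, because $y^{j_0-1}$ is $\mF_{t_k}$-measurable. Let
\[
\hat X_t:=X_0+\int_0^tB(\bar Z_s)\,ds+\int_0^t\Sigma(s,\bar Z_s)\,d\mathbf W_s.
\]
On $[t_k,t_{k+1}]$, the process $\hat X$ has the same increments as $U^{y^{j_0-1}}$.

Work on $G:=G_1\cap G_2\cap G_3$. Summing over $j$ and using \eqref{close} and \eqref{compare}, we find for grid times $t\in[t_k,t_{k+1}]$ that
\begin{align*}
\|(X_t-X_{t_k})-(\hat X_t-\hat X_{t_k})\|&\le CA\kappa\bar\delta+CA^2\sum_{j=j_0}^{j_1}\e_j\sqrt{\bar\delta v_j}\\
&\le CA\kappa\bar\delta+CA^2\bar\delta^{3/2}\sqrt{\log N}\le C\rho\bar\delta.
\end{align*}
There are $1/\bar\delta$ values of $k$, so $\|X_t-\hat X_t\|\le C\rho$ at every grid time. By \eqref{compare}, also $\|Z_t-\bar Z_t\|\le CA\bar\delta\le C\rho$ at grid times $t<1$. The oscillation bounds in \eqref{freeze} and \eqref{osc} extend both estimates to all times:
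\begin{equation}\label{adapted}
\sup_{t<1}\big(\|X_t-\hat X_t\|+\|Z_t-\bar Z_t\|\big)\le C\rho\qquad\text{on }G.
\end{equation}

\medskip
\emph{Step 3. Comparison with the delayed strategy.}
Write $\tilde Z=(\tilde Y,\tilde X):=Z^{\tilde\bh}$ and
\[
\mathcal D(t):=\E\Big[1\wedge\sup_{s\le t}\|Z_s-\tilde Z_s\|^2\Big].
\]
Both $\hat X$ and $\tilde X$ are It\^o processes, and their coefficients are bounded and Lipschitz. By Doob's inequality, \eqref{adapted} and $\P(G^c)\le3N^{-2}\le C\rho^2$,
\[
\E\sup_{s\le t}\|\hat X_s-\tilde X_s\|^2\le C\int_0^t\E\big[1\wedge\|\bar Z_s-\tilde Z_s\|^2\big]\,ds\le C\rho^2+C\int_0^t\mathcal D(s)\,ds.
\]
For the herders,
\[
|Y_t-\tilde Y_t|\le C\int_0^t1\wedge\|Z_s-\tilde Z_s\|\,ds+\Big|\int_0^t(\bh-\tilde\bh)(s)\,g(\tilde Z_s)\,ds\Big|.
\]
By a change of variables, the last term is at most
\[
C\delta+C\int_0^{1-\delta}\|\tilde Z_{s+\delta}-\tilde Z_s\|\,ds,
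\]
whose second moment is at most $C\delta\le C\rho^2$. Using \eqref{adapted} once more, we get $\mathcal D(t)\le C\rho^2+C\int_0^t\mathcal D(s)\,ds$. Gr\"onwall's inequality gives $\mathcal D(1)\le C\rho^2$, which proves \eqref{delay}.
\end{proof}

\section{Optimal values for the discrete and mean-field problems}

We first recover, in our setting, the convergence of the adapted values stated in \cite{LS}. We include a proof because the herders of the finite system also observe the idiosyncratic data.

\begin{lemma}\label{lem:adapted}
Under Assumptions \ref{ass}, $V_N(0)\to V(0)$.
\end{lemma}

\begin{proof}
Use the same control in the two systems, denote the mean-field herders by $Y^\infty$, and put
\[
e_N(\bh,g):=\sup_{t\le1}\E\big[|Y_t-Y^\infty_t|+\mW_1(\mu_N(t),\mu(t))\big].
\]
In this definition we allow controls with values in a fixed centred ball containing $\mU^M$.

\medskip
\emph{Step 1. Deterministic controls.}
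Following \cite{Sznitman}, couple each individual with the mean-field individual that has the same initial position and noises. These mean-field individuals are conditionally independent given $W$, with law $\mu$. Let $\nu_N$ be their empirical measure. The It\^o isometry and Gr\"onwall's inequality bound the mean square coupling error by $C\sup_t\E[1\wedge\mW_1^2(\nu_N(t),\mu(t))]$. Applying \eqref{FG} conditionally on $W$, we get $e_N(h,g)\le\omega_N$ for a sequence $\omega_N\to0$ which does not depend on $(h,g)$.

\medskip
\emph{Step 2. Strategies with lead $0$.}
Take a mean-field individual $X_*$ whose initial position and idiosyncratic noise are independent of $\mF_1$. For every deterministic control, $\mu(t)$ is the conditional law of $X_*(t)$ given $\mF_1$. This remains true after substituting a strategy $\bh$ with lead $0$. Moreover, $X_*^\bh$ is then an It\^o solution. So the usual $L^2$ stability estimates apply to both systems.

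Let $1/\eta$ be an integer. Define $\bh'$ to be zero on $[0,\eta)$. On each later interval $[k\eta,(k+1)\eta)$, let it be the average of $\bh$ over the preceding interval, with each coordinate rounded towards zero to a multiple of $\eta$. Then $\bh'$ has lead $0$, its values lie in a finite set $\mathcal A_\eta$ which does not depend on $N$ or $\bh$, and
\[
\sup_t\Big|\int_0^t(\bh-\bh')\,ds\Big|\le C\eta.
\]

Along either system, the process $g(Y,\mu_N)$ or $g(Y^\infty,\mu)$ is bounded and $\frac12$-H\"older in $L^2$. Freezing it on intervals of length $\eta^{2/3}$ shows that $\sup_t|\int_0^t(\bh-\bh')g\,ds|$ has $L^2$ norm at most $C\eta^{1/3}$. By Gr\"onwall's inequality, replacing $\bh$ by $\bh'$ changes either system by at most $C\eta^{1/3}$ in $L^2$. Hence
\[
e_N(\bh,g)\le C\eta^{1/3}+\sum_{h\in\mathcal A_\eta}e_N(h,g)\le C\eta^{1/3}+\omega_N\,\#\mathcal A_\eta.
\]
Let $N\to\infty$ and then $\eta\to0$. By Assumptions \ref{ass}$(iv)$, we obtain $J_N(\bh,g)-J(\bh,g)\to0$, uniformly over $g$ and over strategies with lead $0$.

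\medskip
\emph{Step 3. The values.}
Since $\mF_t^{\rm c}\subset\mF_t$, Step 2 gives $\limsup_NV_N(0)\le V(0)$. Conversely, let $\bh$ have lead $0$ for $(\mF_t)$. Freeze the initial positions and the idiosyncratic noises, which are independent of $W$. For almost every frozen value, $\bh$ becomes a strategy with lead $0$ for $(\mF^{\rm c}_t)$. Fubini's theorem gives $J(\bh,g)\ge V(0)$, and hence $\liminf_NV_N(0)\ge V(0)$.
\end{proof}

\begin{theorem}[The critical forecast horizon]\label{thm:main}
For models satisfying Assumptions \ref{ass}, and with the strategies of Definition \ref{def}, the following hold.

$(i)$ For every model there is $c_0>0$ such that $V_N(\delta_N)\to V(0)$ whenever $0\le\delta_N\le c_0\log N/N$ for all large $N$.

$(ii)$ For every $c>0$ there is a model with $d=M=1$ such that
\[
V(\delta)=0\quad\text{for all }\delta\ge0,\qquad\limsup_{N\to\infty}V_N\Big(c\,\frac{\log N}N\Big)\le-\frac18.
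\]

$(iii)$ A sequence $\delta_N\ge0$ satisfies $V_N(\delta_N)\to V(0)$ for every model if and only if $N\delta_N/\log N\to0$.
\end{theorem}

\begin{proof}
$(i)$ With $C$ as in \eqref{delay}, choose $c_0\le1$ so that $C\sqrt{c_0}\le1/4$. The right side of \eqref{delay} is then at most $CN^{-1/4}\log N$.

Let $\bh$ have lead $\delta=\delta_N$. The integrated running costs of $\bh$ and $\tilde\bh$ differ by
\[
\int_0^{1-\delta}\big\{\Psi_{\rm run}(\bh(t),g(Z^\bh_t))-\Psi_{\rm run}(\bh(t),g(Z^{\tilde\bh}_{t+\delta}))\big\}\,dt+O(\delta),
\]
and $\E\|Z^{\tilde\bh}_{t+\delta}-Z^{\tilde\bh}_t\|\le C\sqrt\delta$. Theorem \ref{thm:delay} and Assumptions \ref{ass}$(iv)$ therefore give $J_N(\bh,g)-J_N(\tilde\bh,g)\to0$, uniformly in $(\bh,g)$. Thus
\[
V_N(0)-o(1)\le V_N(\delta_N)\le V_N(0),
\]
and Lemma \ref{lem:adapted} concludes the proof.

\medskip
$(ii)$ Since $V_N$ is nonincreasing, we may assume $c\le1$. Take the system of Theorem \ref{thm:example}, with
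\[
\Psi_{\rm run}(h,g)=h^2,\qquad\Psi_{\rm tr}=0,\qquad\Psi_{\rm end}(y,\nu)=-\int\min\{1,(x-4)_+\}\,\nu(dx).
\]
The mean-field herd stays in $[0,4]$, so $V(\delta)=0$ for every $\delta$. For the strategy $\bh_N$, the running cost is at most $N^{-2}$ and the endpoint cost is never positive. Theorem \ref{thm:example}$(ii)$ gives
\[
\limsup_{N\to\infty}J_N(\bh_N,1)\le-\frac14\int_3^4(x-3)\,dx=-\frac18.
\]

$(iii)$ Sufficiency follows from $(i)$. If $N\delta_N/\log N$ does not tend to zero, there is $c>0$ such that $\delta_N\ge c\log N/N$ along a subsequence. For the model in $(ii)$, convergence fails along that subsequence.
\end{proof}

\begin{remark}
The strategies $\bh_N$ converge to $0$ uniformly in $(t,\omega)$, whereas $\limsup_NJ_N(\bh_N,1)<J(0,1)$. So the $\Gamma$-liminf inequality fails at the critical horizon even for uniform convergence of the controls. The conclusion of $(ii)$ is unchanged for any continuous nonnegative running cost which vanishes at $h=0$.
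\end{remark}

\begin{remark}\label{rem:additive}
If $\sid$ and $\sco$ are constant, the stochastic integrals cancel in $Z^\bh-Z^{\tilde\bh}$. The estimate for the herders in Step 3 of the proof of Theorem \ref{thm:delay}, together with Gr\"onwall's inequality, then bounds the left side of \eqref{delay} by $C\sqrt\delta$ for all $\delta\le1$. In that case $V_N(\delta_N)\to V(0)$ for every sequence $\delta_N\to0$.
\end{remark}

\end{document}
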